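# Gradient Descent Need Not Quantize ReLU Network Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maennel, Bousquet and Gelly argued that a ReLU network with one hidden layer, trained from infinitesimal initialization, ends up with an effective number of neurons that is bounded in terms of the training data alone. We show that for general data there is no such bound, even approximately.

For each $p$ we give $3p+2$ linearly independent training points on which a network of width $n$, started from vanishing Gaussian weights, is as hard to compress as its norm allows. On a subspace of dimension $p+1$, its best approximation by $m$ neurons has error $\Theta(m^{-1/2-3/(2p)})$ for all $m\le cn$, which is the worst-case rate for bounded path norm. Five training points thus suffice to produce $\Theta(n)$ kinks. On a second training set we show that every network in the unit ball of the path norm is approximately the outcome of training, for an open set of initial directions. Both examples use exact orthogonality relations among the inputs.

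## 1 Introduction

Trained networks often behave as if they had very few neurons. Maennel et al. [2018] traced this to the start of training: while the weights are tiny, their directions gather at finitely many places. Their Theorem 1 states that, as the initialization scale $\lambda$ tends to $0$, the trained function tends to one of finitely many functions. For $K$ training points, each of these has at most $3^K$ neurons, whatever the width. They describe the last part of their proof as informal. They also ask whether the effect can sharpen norm-based measures of complexity.

Such a statement could fail mildly, for example if the number of neurons stayed bounded but their positions depended on the initialization. We show that for general data it fails much more seriously:

i) On one fixed training set, the limit can be close to *any* network of path norm at most $1$, on a fixed cube of test inputs.

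ii) On another, a *typical* initialization leads to a number of kinks proportional to the width. The result can be compressed no faster than an arbitrary network of bounded path norm.

In both examples the neurons do align, up to an angle that vanishes with $\lambda$. Later in training, the remaining differences are magnified by a factor of order $1/\lambda$.

**Related work:** The alignment phase has been made rigorous by Boursier and Flammarion [2025] and Kumar and Haupt [2024]. The former also show that alignment can prevent interpolation, in which case the trained network is essentially one neuron.

The complete trajectory is known for several kinds of data, and there the limit is quantized. For orthonormal inputs it has at most two directions when the network is very wide (Boursier et al. [2022]), and at most $K$ under mild overparametrization (Town et al. [2026]). For inputs correlated with a teacher neuron it has one direction (Chistikov et al. [2023]). Liang et al. [2026] obtain a width-independent bound for SGD with weight decay.

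On the negative side, Vardi and Shamir [2021] show that the implicit bias of ReLU regression is not described by a nontrivial regularizer, which leaves quantization open. Huang et al. [2026] obtain every effective width for one target, but they use the population loss and start near prescribed local minima. We know of no earlier published example with a fixed finite training set, vanishing initialization and unbounded effective width.

## 2 General set up

Let $\rho(t)=\max(0,t)$ and $t^-=\rho(-t)$. Given data $(x_k,y_k)\in\mathbb R^d\times\mathbb R$ for $k=1,\dots,K$, put

$$f(x)=\sum_{i=1}^n a_i\,\rho(\langle w_i,x\rangle),\qquad r(x_k)=y_k-f(x_k),\qquad L=\tfrac12\sum_k r(x_k)^2. \tag{1}$$

The *path norm* is $\sum_i|a_i||w_i|$. Neuron $i$ is *active* on $x$ if $\langle w_i,x\rangle>0$, and *inactive* if $\langle w_i,x\rangle<0$.

A *trajectory* is an absolutely continuous curve $\theta=(a_i,w_i)_i$ that satisfies, at almost all times,

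$$\dot w_i=a_id_i,\qquad \dot a_i=\langle w_i,d_i\rangle,\qquad d_i=\sum_k\alpha_{ik}\,r(x_k)\,x_k. \tag{2}$$

Here $\alpha_{ik}$ is $1$ if neuron $i$ is active on $x_k$, $0$ if it is inactive, and anywhere in $[0,1]$ otherwise. This is gradient descent with infinitesimal learning rate. It includes the Clarke subgradient flow and sliding along activation boundaries. Our results hold for every trajectory, so they do not exploit non-uniqueness.

As in Lemma 5 of Maennel et al., we initialize with

$$w_i=\lambda v_i,\qquad a_i=s_i\lambda|v_i|,\qquad s_i=\pm1 .$$

Then $a_i=s_i|w_i|\ne0$ at all times, and $u_i=w_i/|w_i|$ satisfies

$$\dot u_i=s_i\big(d_i-\langle d_i,u_i\rangle u_i\big),\qquad \tfrac{d}{dt}\log|a_i|=s_i\sum_kr(x_k)\,\rho(\langle u_i,x_k\rangle). \tag{3}$$

We write $f_\lambda$ for the network at $t=\infty$. The limit $\lambda\to0$ is taken afterwards, with $n$, $v_i$ and $s_i$ fixed.

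Linearly independent inputs lie on an affine hyperplane that misses the origin. A rotation and a common rescaling of inputs and labels then make their last coordinate $1$, and change only the unit of time. So our examples are also networks with biases.

## 3 A first observation

This section is informal. Take orthonormal vectors $e_0,e_1,e_1'$. Give $e_0$ and $e_1$ positive labels, and give $z_1=e_1'-e_1$ the label $0$. Consider positive neurons that start active on $e_0$ and $z_1$, and inactive on $e_1$.

These neurons grow along $e_0$ while their other coordinates stay of order $\lambda$. Each one therefore sits at distance of order $\lambda$ from the activation boundary of $e_1$. The output $f(z_1)$ is also of order $\lambda$, and reducing it pushes the neurons towards that boundary at speed of order $\lambda$.

The factor $\lambda$ cancels, so each neuron arrives at its own time, determined by the initial directions. After crossing, it moves at speed of order $1$, and the aligned group opens into a fan. We call $z_1$ a *timer* and the crossing a *release*.

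A random initialization also contains neurons that are active on $e_1$ from the start, and they would fit its label too early. We divert them with additional training points, which we call *gates*.

## 4 Main results

### 4.1 Definitions

**Definition $\mathcal A_p$**
Let $e_1,\dots,e_p,e_1',\dots,e_p'$ be orthonormal in $\mathbb R^d$, where $d\ge2p$. The training set $\mathcal A_p$ consists of the points $e_j$ with label $1$ and the points $z_j=e_j'-e_j$ with label $0$.

**Definition $\mathcal B_{p,\eta}$**
Let $e_0,e_*$ and $e_j,e_j',e_j''$ for $1\le j\le p$ be an orthonormal basis of $\mathbb R^{3p+2}$. For $\eta>0$ put $Y=\eta^{-3}$. The training set $\mathcal B_{p,\eta}$ is:

| role | input | label |
|---|---|---|
| stem | $e_0$ | $1$ |
| targets | $e_j$ | $\eta$ |
| timers | $z_j=e_j'-e_j$ | $0$ |
| gates | $g_j=e_j+e_j''-\frac\eta2e_0$ | $Y$ |
| last gate | $g_*=e_*-e_0+\sum_j(-e_j-2e_j'+2e_j'')$ | $\gamma Y$ |

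Here $(1,\dots,1,\gamma)$ is the Perron eigenvector of the Gram matrix of $g_1,\dots,g_p,g_*$, whose entries are positive. Let $\mathbb S$ be the unit sphere of $E=\operatorname{span}(e_0,\dots,e_p)$.

Both training sets have linearly independent inputs.

### 4.2 Theorems

**Theorem 1**:
Let $b_1,\dots,b_n$ be nonnegative combinations of $e_1,\dots,e_p$ with $\sum_ib_i=e_1+\dots+e_p$, and let $\varepsilon>0$. Train on $\mathcal A_p$ with all $s_i=1$. For a nonempty open set of $(v_1,\dots,v_n)$, the function $f_\lambda$ converges as $\lambda\to0$ to $\sum_i\rho(\langle b_i',x\rangle)$, where $|b_i'-b_i|\le\varepsilon$ for all $i$.

The condition on $\sum_ib_i$ says only that the network fits the data. Already for $p=2$, which means four training points, there are limits with $n$ distinct kinks for every $n$. Signs can be handled by using two copies of the data.

**Corollary**:
For each $d_0$ there are $8d_0+8$ linearly independent training points with labels in $\{0,\pm1\}$, and an affine embedding $\iota$ of $[-1,1]^{d_0}$ into their input space, with the following property. Let $\varepsilon>0$ and

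$$h(\xi)=\sum_{i=1}^m\gamma_i\,\rho(\langle\omega_i,\xi\rangle+\beta_i),\qquad\sum_i|\gamma_i|(|\omega_i|+|\beta_i|)\le1 .$$

Then at width $m+2$, for suitable signs and a nonempty open set of $(v_i)$, the limit $\lim_{\lambda\to0}f_\lambda\circ\iota$ exists and is uniformly within $\varepsilon$ of $h$.

These open sets may have small probability. Our main result concerns typical initializations.

**Theorem 2**:
Fix $p\ge1$ and a sufficiently small $\eta>0$. There are constants $c,C>0$, depending only on $p$ and $\eta$, such that the following holds. Train on $\mathcal B_{p,\eta}$ with independent standard Gaussian $v_i$ and independent uniform signs $s_i$.

With probability tending to $1$ as $n\to\infty$, for all sufficiently small $\lambda$, every trajectory converges to a network $f_\lambda$ with zero loss and path norm at most $C$, and

$$c\,m^{-\frac12-\frac3{2p}}\le\inf_h\|f_\lambda-h\|_{L^2(\mathbb S)}\le C\,m^{-\frac12-\frac3{2p}}\qquad\text{for all }1\le m\le cn. \tag{4}$$

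The infimum is over all networks (1) with $m$ neurons and unrestricted weights.

The upper bound in (4) holds for every network of bounded path norm, by Siegel [2023]. So the exponent in the lower bound is optimal. The range $m\le cn$ is optimal up to the constant, since the error is zero at $m=n$. The proofs are in Sections 8 and 9.

## 5 What remains of quantization

Section 9.9 of Maennel et al. uses that crossing an activation boundary stretches distances by a finite factor, the ratio of the two normal velocities. At a release this ratio is finite for each $\lambda$, but it has order $1/\lambda$. It undoes the preceding alignment.

Our data satisfy the general position assumption of their Section 9.2. They are not generic, however, since we use exact orthogonality and zero labels. We refute their Theorem 1 as stated, for arbitrary data, and make no claim about almost all data. We also do not decide their bound of $2K+1$ kinks for inputs on a line.

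At any fixed small $\lambda$, Theorem 2 does survive small perturbations of the inputs. If the perturbations tend to zero, a subsequence of the trajectories converges locally uniformly to a trajectory for the exact data. Lemma 1 below then gives convergence of the end points. So even for generic inputs, quantization cannot set in uniformly near our example.

## 6 Relation to learning theory

By the Corollary, the limit functions of a *single* training set approximate the whole unit ball of the path norm on the cube. Their Rademacher complexity on any sample from the cube is therefore at least that of the ball. Discarding a null set of initializations does not change this.

Theorem 2 gives the corresponding statement for compression. The data $\mathcal B_{p,\eta}$ can be fitted by two neurons, in the directions $e_0+\eta\sum_j(e_j-e_j'')$ and $\sum_jg_j+\gamma g_*$. Yet reproducing the trained function to accuracy $\varepsilon$ takes order $\min(n,\varepsilon^{-2p/(p+3)})$ neurons. As $p$ grows, the exponent approaches that of the dimension-free sampling bound $\varepsilon^{-2}$ (Barron [1993]).

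## 7 Conclusions

Early alignment does not by itself make the trained network simple. Differences of order $\lambda$ between aligned neurons can turn into time delays of order $1$, and then into different features. Any improvement of norm-based bounds through quantization must therefore use assumptions on the data beyond linear independence.

## 8 Appendix A: Proof of Theorem 1

### 8.1 The end of training

We use Łojasiewicz's length argument, with a gradient bound similar to that of Dana et al. [2025]. Assume that the inputs are linearly independent.

An absolutely continuous function has derivative zero almost everywhere on its zero set. Hence the chain rule holds for any choice of $\alpha_{ik}$, and $-\dot L=|\dot\theta|^2$. Linear independence and $|a_i|=|w_i|$ give

$$|\dot\theta|^2\ge\sum_ia_i^2|d_i|^2\ge c\sum_kr(x_k)^2\sum_ia_i^2\alpha_{ik}^2\ge c'\sum_kr(x_k)^2|f(x_k)| .$$

If $L\le L_0:=\min_{y_k\ne0}y_k^2/8$, then $|f(x_k)|\ge|r(x_k)|$ for all $k$. Thus $|\dot\theta|^2\ge cL^{3/2}$, and so $-\frac d{dt}L^{1/4}\ge c|\dot\theta|$. This proves:

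**Lemma 1:**
If $L(t_0)\le L_0$, then $\dot L\le-cL^{3/2}$ after $t_0$, and $\int_{t_0}^\infty|\dot\theta|\le CL(t_0)^{1/4}$. In particular the trajectory converges to a network with zero loss. The constants depend only on the data and are locally uniform in the inputs.

### 8.2 Running the training backwards

Consider weights $w_i\in[0,\infty)^p$ and release times $t_{ij}\in[-\infty,0)$. The *scheduled flow* is

$$\dot w_{ij}=|w_i|\,r_j\ \text{ for }t>t_{ij},\qquad w_{ij}=0\ \text{ for }t\le t_{ij},\qquad r_j=1-\sum_i|w_i|w_{ij}. \tag{5}$$

Let $\Omega$ be the open set where all $w_{ij}>0$ and all $r_j>0$. Start in $\Omega$ at time $0$ and run backwards, freezing each coordinate when it reaches $0$. This defines the $t_{ij}$ and a solution of (5) on $(-\infty,0]$.

Going backwards, the coordinates decrease and the $r_j$ increase, so

$$0<\min_jr_j(0)\le\tfrac d{dt}\log|w_i|\le\sqrt p. \tag{6}$$

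In particular, the set $J_i$ of coordinates of $w_i$ that never freeze is nonempty.

We claim that every nonempty open $O\subset\Omega$ contains a point with all $|J_i|=1$. Choose a point of $O$ that minimizes $\sum_i|J_i|$, and a time $-T_0$ before all finite $t_{ij}$. Vary the coordinates $w_{ij}(-T_0)$, $j\in J_i$, in a small closed ball $B$, and run (5) forwards with the same release times. The residuals stay positive and we arrive in $O$. By minimality, no further coordinate ever freezes when we run backwards from $B$.

On the coordinates $j\in J_i$, consider the measure $\nu=\prod_idw_i/|w_i|$. The divergence of (5) with respect to $\nu$ is

$$\sum_i\sum_{j\in J_i}|w_i|\frac{\partial r_j}{\partial w_{ij}}<0 .$$

So the image of $B$ at time $-t$ has measure at least $\nu(B)>0$.

By (6), this image lies in a product of shells $ce^{-\sqrt p\,t}\le|w_i|\le Ce^{-ct}$. Such a shell has measure $O(t)$ if $|J_i|=1$, and $O(e^{-ct})$ if $|J_i|\ge2$. Letting $t\to\infty$ proves the claim.

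Write $J_i=\{j(i)\}$. Before $-T_0$ we have $\frac d{dt}\log|w_i|=r_{j(i)}$, which tends to $1$ exponentially fast as $t\to-\infty$. We may also move the finite $t_{ij}$ slightly and still arrive in $O$. In summary:

**Lemma 2:**
Every nonempty open subset of $\Omega$ contains the value at time $0$ of a solution of (5) with these properties:

- all $r_j>0$ on $(-\infty,0]$;
- each neuron has exactly one coordinate $j(i)$ with release time $-\infty$;
- the finite release times are distinct;
- $e^{-t}|w_i(t)|\to c_i>0$ as $t\to-\infty$.

### 8.3 Setting the timers

Return to the flow (2) on $\mathcal A_p$. Call the pair $(i,j)$ *waiting* if neuron $i$ is active on $z_j$ and inactive on $e_j$. Call it *released* if the neuron is active on $e_j$ and inactive on $z_j$.

For a released pair put $w_{ij}=\langle w_i,e_j\rangle$. For a waiting pair write $\langle w_i,e_j\rangle=-\lambda q_{ij}$ and $\langle w_i,z_j\rangle=\lambda\tau_{ij}$. As long as every pair is of one of these kinds, (2) gives exactly

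$$\begin{aligned}
\dot w_{ij}&=a_ir_j, & r_j&=1-\sum_{i:\,(i,j)\text{ released}}a_iw_{ij},\\
\dot q_{ij}&=-a_iS_j,\quad\dot\tau_{ij}=-2a_iS_j,\qquad & S_j&=\sum_{i:\,(i,j)\text{ waiting}}a_i\tau_{ij}.
\end{aligned} \tag{7}$$

All remaining coordinates are constant. In the *limit system* we put $a_i^2=\sum_{j:\,(i,j)\text{ released}}w_{ij}^2$, and we release a pair when $q_{ij}$ reaches $0$.

Before the first release, use the variables $\log a_i-t$, $q_{ij}$ and $\tau_{ij}$. In these variables the right-hand side and its Lipschitz constant are $O(e^{2t})$ on bounded sets. So prescribed limits at $-\infty$ determine a unique solution, which depends continuously on them.

Take a solution from Lemma 2. For $j\ne j(i)$, solve the linear equations for $\tau_{ij}$ backwards from $\tau_{ij}(t_{ij})=1$, and put

$$q_{ij}(t)=\int_t^{t_{ij}}a_iS_j .$$

These functions are positive for $t<t_{ij}$. They have finite limits at $-\infty$ because $a_i=O(e^t)$. We have obtained a solution of the limit system with the prescribed release times. Multiplying all $q_{ij}$ and $\tau_{ij}$ by a common positive constant preserves this, so we may assume that they are small.

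Now choose $v_i$ in the span of the data such that

$$\langle v_i,e_j\rangle=-q_{ij}(-\infty),\quad\langle v_i,z_j\rangle=\tau_{ij}(-\infty)\quad(j\ne j(i)),\qquad\frac{|v_i|+\langle v_i,e_{j(i)}\rangle}2=c_i. \tag{8}$$

By smallness, we can do this with $\langle v_i,e_{j(i)}\rangle>0$ and $\langle v_i,e'_{j(i)}\rangle=0$. The pair $(i,j(i))$ then starts released.

For any $v$ near this choice, (8) defines nearby limits at $-\infty$. The releases occur at distinct times, and they are transversal because $\dot q_{ij}\le-a_i^2\tau_{ij}<0$. Hence the solution for $v$ has the same order of releases. It also has $\tau_{ij}>0$ up to each release, positive residuals, and a nearby value at time $0$.

### 8.4 The limit $\lambda\to0$

Fix such a $v$, and shift time so that training starts at $t=\log\lambda$.

Since $f\ge0$, we have $\dot a_i\le a_i$ as long as the initial activation pattern lasts. So $a_i\le|v_i|e^t$. As the $\tau_{ij}$ decrease, the quantities $\dot q_{ij}$, $\dot\tau_{ij}$ and $1-r_j$ are $O(e^{2t})$, uniformly in $\lambda$. The pattern therefore lasts until some time $-T_1$ that does not depend on $\lambda$.

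The quantity $\ell_i=\log\frac{a_i+w_{i,j(i)}}2-t$ starts at $\log c_i$. Using $a_i\ge\lambda\langle v_i,e_{j(i)}\rangle$ and $\lambda\le e^t$, we get

$$\dot\ell_i=r_{j(i)}-1-\frac{\lambda^2\sum_{j\ne j(i)}S_j\tau_{ij}}{a_i+w_{i,j(i)}}=O(e^{2t}).$$

By Arzelà–Ascoli, subsequential limits exist on $(-\infty,-T_1]$. Each solves the limit system with the limits (8), and this solution is unique.

We continue through the finitely many releases. Between releases, (7) differs from the limit system by $O(\lambda)$, and Grönwall's inequality applies. When $q_{ij}$ reaches $0$, the timer is still active, so

$$\tfrac d{dt}\langle w_i,e_j\rangle=a_i\big(\alpha r_j+f(z_j)\big)>0\qquad\text{for every }\alpha\in[0,1].$$

The neuron thus becomes active on $e_j$ at once. From then on $\frac d{dt}\langle w_i,z_j\rangle\le-a_ir_j$, so the pair is released within time $O(\lambda)$. During that time all other variables in (7) change by $O(\lambda)$. Released pairs stay released because $r_j>0$.

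Hence the state at time $0$ converges to that of the limit system.

To finish the proof of Theorem 1, we may assume that all $p$ coordinates of each $b_i$ are positive. The weights $w_i^*=b_i/\sqrt{|b_i|}$ have zero loss and lie in the closure of $\Omega$. The activation pattern is constant in a small ball around them.

By Lemma 1, a trajectory that comes sufficiently close to $w^*$ never leaves this ball. It then solves a smooth equation. Its end point depends continuously on its entry point, since the tail estimate in Lemma 1 is uniform. Apply Lemma 2 to the points of $\Omega$ that are this close to $w^*$. ∎

### 8.5 Proof of the Corollary

Let $p=2d_0+2$ and $\iota_0(\xi)=(\xi,-\xi,1,-(d_0+2))\in\operatorname{span}(e_1,\dots,e_p)$. For each $i$ with $\gamma_i>0$, put

$$b_i=\gamma_i\Big(\rho(\omega_i),\ \omega_i^-,\ \rho(\beta_i),\ \frac{\beta_i^-}{d_0+2}\Big),$$

where positive and negative parts are taken coordinatewise. Then $\langle b_i,\iota_0(\xi)\rangle=\gamma_i(\langle\omega_i,\xi\rangle+\beta_i)$.

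The vector $b_0=(1,\dots,1)-\sum_ib_i$ lies in $[0,1]^p$, and its last coordinate is at least $1-1/(d_0+2)$. So $\langle b_0,\iota_0(\xi)\rangle\le0$ on the cube. Theorem 1, applied to $b_0$ and the $b_i$, therefore approximates the terms of $h$ with $\gamma_i>0$.

For the other terms use an orthogonal copy of $\mathcal A_p$, with labels and output signs reversed, and let $\iota=(\iota_0,\iota_0)$. Start each neuron inactive on the data of the other copy. This is an open condition, and it is met arbitrarily near the vectors chosen in (8). The two groups then evolve independently. ∎

## 9 Appendix B: Proof of Theorem 2

### 9.1 Conventions and the initialization

We will choose small numbers $\delta$, $Q$ and $\eta$, in this order, with $\delta$ and $Q$ depending only on $p$. Until Section 9.7, the constants $c,C$ depend only on $p$, and they do not involve $\delta$ or $Q$ before these have been fixed. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\lambda\to0$ with everything else fixed.

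It suffices to show that every sequence of trajectories with $\lambda\to0$ has a subsequence along which the conclusion holds. So we may pass to subsequences. Differential inequalities hold almost everywhere, and $j$ ranges over $1,\dots,p$.

The nonzero inner products between different inputs are

$$\langle z_j,e_j\rangle=\langle z_j,g_j\rangle=-1,\qquad\langle g_j,e_j\rangle=1,\qquad\langle g_j,e_0\rangle=-\tfrac\eta2,\qquad\langle g_j,g_l\rangle=\tfrac{\eta^2}4,$$

$$\langle g_*,e_0\rangle=\langle g_*,e_j\rangle=\langle g_*,z_j\rangle=-1,\qquad\langle g_*,g_j\rangle=1+\tfrac\eta2 .$$

The Perron eigenvalue is $\mu=2+p\eta^2/4+\gamma(1+\eta/2)$. It is at least $|g_*|^2=2+9p$, so $2\le\gamma\le C$. Put

$$D=Y\sum_jg_j+\gamma Yg_*,\qquad\hat D=D/|D| .$$

Then $\langle D,g\rangle=\mu\,y(g)$ for each gate $g$ with label $y(g)$, and $\langle D,x\rangle\le-Y$ for each other input $x$. So there is $\kappa=\kappa(p)\in(0,1)$ with the following property. If $w=\xi\hat D+w^\perp\neq0$ with $w^\perp\perp D$ and $|w^\perp|\le\kappa\xi$, then $w$ is active on the gates and inactive on all other inputs.

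We divide the positive neurons by their initial state:

- *swept* neurons are active on some target or gate;
- *stem* neurons are inactive on all targets and gates, and active on $e_0$;
- *idle* neurons are the rest.

Let $W$ be the set of stem neurons. For $i\in W$ put

$$c_i=\frac{|v_i|+\langle v_i,e_0\rangle}2,\qquad q_{ij}=-\frac{\langle v_i,e_j\rangle}{c_i}\in(0,2],\qquad q_i=(q_{ij})_j,\qquad\underline q_i=\min_jq_{ij}.$$

Let $I(Q)\subset W$ consist of the positive neurons with $|v_i|\ge1$, $\langle v_i,e_0\rangle>0$, $\langle v_i,g_*\rangle<0$ and, for all $j$,

$$\langle v_i,e_j+e_j''\rangle<0,\qquad Q\le q_{ij}\le2Q,\qquad\langle v_i,z_j\rangle\ge5Qc_i .$$

These conditions do not involve $\eta$. For $Q\le Q_0(p)$ they hold near the vector $2e_0+\sum_j(9Qe_j'-3Qe_j)$, so they have positive probability.

We assume the following events, whose probability tends to $1$.

**(E1)** No $\langle v_i,x_k\rangle$ vanishes, and $\sum_{i\in W}c_i^2\,\underline q_i^{-1/2}\le C_0n$.

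**(E2)** Each of $I(Q_0)$ and $I(Q)$ has at least half of its expected size.

**(E3)** Let $N=|I(Q)|$. For any $k$ with $k^p\le N$, divide $[Q,2Q]^p$ into $k^p$ equal cubes. Then every union of at most $\vartheta k^p$ cubes contains fewer than $N/2$ of the points $q_i$, $i\in I(Q)$.

The first two follow from the law of large numbers, since $|v|^{5/2}|\langle v,e_j\rangle|^{-1/2}$ is integrable.

For (E3), note that $q_i$ consists of coordinates of a stereographic projection of $v_i/|v_i|$. So, given $I(Q)$, the $q_i$ are independent with bounded density. Choose $\vartheta>0$ such that each union in (E3) has probability at most $1/64$. A fixed union then contains $N/2$ points with probability at most $2^N8^{-N}$. There are at most $N2^N$ unions.

### 9.2 First phase: the gates are fitted

On bounded time intervals the weights are $O(\lambda)$. Along a subsequence, $\theta/\lambda$ converges to a solution of (2) with $r(x_k)$ replaced by $y_k$. In this limit, stem neurons move only along $e_0$, and idle neurons do not move.

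For a swept neuron, $a$ is nondecreasing. The inner products above give three facts, in which rates are divided by $a$.

1. Once the neuron is active on $g_*$, it stays so. Its inner products with all gates then increase, and those with all other inputs decrease, at rates bounded away from $0$.

2. Once it is active on some $g_j$, it stays so, and $\langle w,g_*\rangle$ increases at rate at least $Y-1-p\eta$.

3. Suppose it starts inactive on all gates. Until it reaches the boundary of a gate, its signs on the targets are constant. Meanwhile $\langle w,g_j\rangle$ increases at rate at least $\eta/2$ for each active target $e_j$, and its inner products with the other gates do not increase. The lower bound $\eta/2$ remains valid on the boundary, so the neuron becomes active on some $g_j$.

Every swept neuron therefore ends up active on exactly the gates, where $\dot w=aD$.

Write $w_i=\xi_i\hat D+w_i^\perp$. Summing over swept neurons, put

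$$B=\sum\xi_i^2,\qquad Z=\sum|w_i^\perp|^2,\qquad\beta=\sum a_iw_i .$$

By the above, there is a fixed time $T_0$ at which $\sqrt Z\le\frac\kappa4\min_i\xi_i$ for small $\lambda$.

Let $t_1=\frac12\log(1/\lambda)$. Consider the maximal interval in $[T_0,t_1]$, starting at $T_0$, on which:

- swept neurons satisfy $|w_i^\perp|\le\kappa\xi_i$;
- stem and idle neurons keep their signs on the inputs with positive label;
- negative and idle neurons have at most doubled in norm.

On this interval the swept weights are bounded, because $f(g_*)$ is. They share the vector $d_i=D-H\beta+O(\lambda^2)$, where $H=\sum_{\text{gates}}gg^\top$ satisfies $H\hat D=\mu\hat D$. Hence

$$\dot Z=-2\langle\beta^\perp,H\beta^\perp\rangle+O(\lambda^2)|\beta^\perp|\le O(\lambda^2)\sqrt Z .$$

So $\sqrt Z$ increases by at most $o(\lambda)$. With $X=|D|-\mu B$, we obtain

$$\dot\xi_i=a_i\big(X+O(\lambda^2)\big),\qquad r(g)=y(g)X/|D|+O(\lambda)\quad\text{for each gate }g.$$

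It follows that $X\ge-O(\lambda^2)$ and $\xi_i\ge(1-o(1))\xi_i(T_0)$.

Stem neurons satisfy $\dot a_i\le(1+O(\lambda^2))a_i$, so $a_i=O(\lambda^{1/2})$. Thus $f(e_0)$ and $f(z_j)$ are $O(\lambda)$, and the components of stem neurons orthogonal to $e_0$ change by $o(\lambda)$. Moreover

$$\tfrac d{dt}\log(a_i+\langle w_i,e_0\rangle)=1+O(\lambda).$$

All $r(x_k)^-$ are $O(\lambda)$. By (3), negative neurons grow by a factor of at most $1+o(1)$, and idle neurons move by $o(\lambda)$. All three conditions hold with room to spare, so the interval extends to $t_1$.

Finally, whenever $X\ge\lambda$ we have $\dot B\ge BX$, and so $\frac d{dt}\log(B/X)\ge|D|$. Hence $X\le\lambda$ after time $\frac3{|D|}\log\frac1\lambda+O(1)$, which is less than $t_1$. We have shown:

**Lemma 3:**
At time $t_1$ the following hold.

- The gate residuals and the $f(z_j)$ are $O(\lambda)$.
- Swept neurons satisfy $|w_i^\perp|\le\frac\kappa2\xi_i$ and $cY\le\sum a_i^2\le CY$.
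- Negative neurons are $O(\lambda)$, and idle neurons have $w_i=\lambda v_i+o(\lambda)$.
- Stem neurons have $a_i=(1+o(1))c_i\sqrt\lambda$, and $w_i$ agrees with $\lambda v_i$ up to $o(\lambda)$ orthogonally to $e_0$.

### 9.3 Equations for the later phases

Write $r_0=r(e_0)$, $r_j=r(e_j)$ and $R=\max_j|r_j|$. Let $P$ be the Euclidean norm of the vector of gate residuals. For $i\in W$, let $w_{i0}$ and $w_{ij}$ be the coordinates of $w_i$ along $e_0$ and $e_j$, and let $\phi_i$ be the angle between $w_i$ and $e_0$. Put $M=\sum_Wa_i^2$.

We work at times $t_1\le t\le3\log(1/\lambda)$, for as long as

$$\int_{t_1}^t\Big(r_0^-+\sum_jr_j^-\Big)\le1,\qquad\int_{t_1}^tP\le\eta^2,\qquad|f(z_j)|\le\lambda^{3/4},\qquad\phi_i\le\eta^{3/4}. \tag{9}$$

We will improve each of these bounds strictly, so by continuity they never fail in the two phases below.

Under (9), equation (3) has the following consequences. Negative and idle neurons stay $O(\lambda)$, and idle neurons stay inactive on the inputs with positive label. Swept neurons stay active on exactly the gates, with $cY\le\sum a_i^2\le CY$. Stem neurons satisfy $a_i(s)\le Ca_i(t)$ for $s\le t$. They are active on $e_0$ and inactive on $g_*$. Also $M\le3$, since $L(t_1)\le1$.

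For a stem neuron, only $g_j$ changes the coordinate along $e_j''$, so $|\langle w_i,e_j''\rangle|\le C\eta^2a_i$. Therefore

$$w_{ij}\le0\quad\Longrightarrow\quad\text{neuron }i\text{ is inactive on }g_j. \tag{10}$$

So while $w_{ij}<0$, only $z_j$ changes $w_{ij}$. Only $z_j$ ever changes $\langle w_i,e_j'\rangle$. Since $f(z_j)\ge-O(\lambda^2)$, we conclude that

$$w_{ij}\ge\lambda\langle v_i,e_j\rangle-o(\lambda),\qquad\langle w_i,e_j'\rangle\le\lambda\langle v_i,e_j'\rangle+o(\lambda).$$

Thus $\langle w_i,z_j\rangle\le C\lambda c_i$. By Cauchy–Schwarz and (E1),

$$-O(\lambda)\le S_j:=\frac{f(z_j)}{\lambda\sqrt n}\le C\sqrt M. \tag{11}$$

In particular $f(z_j)=O(\lambda)$, which improves the third bound in (9).

Next define

$$m_0=\sum_W(a_i^2+w_{i0}^2),\qquad m_j=\sum_{i\in W,\ w_{ij}>0}a_i^2,\qquad F_j=\sum_Ww_{i0}\,\rho(w_{ij}).$$

Let $\phi\ge\eta$ be an upper bound for all the $\phi_i$. Then $|\dot a_i-w_{i0}r_0|\le Ca_i\phi(R+P)+O(\lambda)$. Differentiating the outputs, and using (3) for the last line, gives

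$$|\dot r_0+m_0r_0|\le CM\phi(R+P)+O(\lambda), \tag{12}$$

$$|\dot r_j+m_jr_j+F_jr_0|\le CM(\phi^2R+P)+O(\lambda), \tag{13}$$

$$\dot P\le-cYP+CM(|r_0|+R)+O(\lambda), \tag{14}$$

$$\dot\phi_i\le-r_0\sin\phi_i+C(R+P)+O(\lambda). \tag{15}$$

In (14), the swept neurons act on the gate residuals through a symmetric matrix that dominates $\sum a_i^2$ times the Gram matrix of the gates.

### 9.4 Second phase: the releases

Put

$$A(t)=\sqrt{n\lambda}\,\exp\int_{t_1}^tr_0,\qquad A_i=\frac{\sqrt n\,a_i}{c_i}.$$

Then $M=\frac1n\sum_Wc_i^2A_i^2$, and $A_i/A=1+o(1)$ at time $t_1$. This phase ends at the first time $T$ with $A(T)=\delta$. In addition to (9), we assume provisionally that

$$M\le6C_0A^2,\qquad R\le2\eta,\qquad P\le\eta^2. \tag{16}$$

For small $\delta$ we get $0.9\le r_0\le1+o(1)$, so the phase ends before time $2\log(1/\lambda)$. By (15), $\phi_i\le C\eta$, and hence $|f(e_j)|\le C\eta M+o(1)$. Together with (14), this gives

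$$|r_j-\eta|\le\eta/10,\qquad P\le C\eta^3,\qquad\int_{t_1}^tP\le C\eta^3,\qquad\Big|\tfrac d{dt}\log\frac{A_i}A\Big|\le C\eta^2. \tag{17}$$

Of the bounds in (9) and (16), only the one on $M$ remains to be improved. The concern is that neurons released very early grow faster than the others.

Let $t_{ij}$ be the first zero of $w_{ij}$. Before that time, (10) gives

$$\frac d{dt}\frac{w_{ij}}{\lambda c_i}=\alpha A_iS_j,\qquad\frac d{dt}\langle w_i,z_j\rangle=-2\dot w_{ij}, \tag{18}$$

where $\alpha$ is the activation coefficient of neuron $i$ at $z_j$.

Before its first release, a neuron has $\phi_i=O(\sqrt\lambda)$, and so $A_i/A=1+o(1)$. By (11) and (16), $\int_{t_1}^tA_i\,\rho(S_j)\le CA(t)^2$ during that time. Hence there is a constant $C_1$ such that no release of neuron $i$ occurs while $C_1A^2<\underline q_i$.

Take $\delta$ so small that $C_1\delta^2<\min(1,Q_0)$. For a neuron that has been released, (17) gives

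$$A_i/A\le(1+o(1))\big(C_1\delta^2/\underline q_i\big)^{C\eta^2}\le2\,\underline q_i^{-1/8}.$$

The final bound also holds for the other stem neurons. By (E1),

$$M\le4\cdot2^{1/4}C_0A^2<6C_0A^2 .$$

So (9) and (16) hold up to time $T$. Restricting the same sum to $\underline q_i\le C_1\delta^2$ shows that released neurons contribute at most $C\delta^{1/2}A^2$ to $M$.

By (18), a neuron in $I(Q)$ has $\langle w_i,z_j\rangle\ge\lambda c_i(Q-o(1))$ up to time $t_{ij}$, and the same holds with $Q_0$ in place of $Q$. The neurons in $I(Q_0)$ are not released in this phase. By (E2), they ensure that

$$cA\le S_j\le CA,\qquad M\ge cA^2. \tag{19}$$

Define

$$\psi_j=r_j-\eta r_0=\eta f(e_0)-f(e_j).$$

At time $T$ we have $\psi_j\ge c\eta\delta^2-C\eta\delta^{5/2}$. We now fix $\delta$ so that $\psi_j(T)>0$.

Call the neurons in $I(Q)$ *tracked*. Let $T_-$ be the time at which $C_1A^2=Q/2$. No tracked neuron is released before $T_-$, and $T-T_-$ is bounded in terms of $p$ and $Q$. So for $\eta$ small in terms of $Q$, tracked neurons satisfy $A/2\le A_i\le2A$. Their release times are given by

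$$\int_{t_1}^{t_{ij}}A_iS_j=q_{ij}+o(1). \tag{20}$$

By (19), the integral up to $T-3$ is at least a constant independent of $Q$. We fix $Q$ so small that $t_{ij}\le T-3$ for all tracked $i$ and all $j$.

At $t_{ij}$ the neuron becomes active on $e_j$ at once, since $\dot w_{ij}=a_i(\alpha r_j+f(z_j))>0$ for every $\alpha\in[0,1]$. On $[t_{ij},T]$, (17) gives

$$\dot w_{ij}\ge0.8\,\eta a_i,\qquad\tfrac d{dt}\langle w_i,g_j\rangle\ge0.3\,\eta a_i. \tag{21}$$

At time $t_{ij}$ we have $\langle w_i,g_j\rangle\ge-(\eta/2+C\eta^2)a_i$, and $a_i$ is increasing. So the neuron becomes active on $g_j$ within two further units of time. In summary:

**Lemma 4:**
The bounds (9) and (17) hold up to time $T$, and $\psi_j(T)>0$. Each tracked neuron becomes active on each $e_j$ and each $g_j$ exactly once, at times in $[T_-,T-1]$. At time $T$ it has $a_i^2\ge c/n$, and its inner products with these inputs are at least $c\eta a_i$.

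### 9.5 Third phase: the loss tends to zero

Let $T'=T+\log(1/\lambda)$. On $[T,T']$ we assume provisionally that (9) holds and that tracked neurons stay active on all $e_j$ and $g_j$. Then $m_0,m_j\ge c$, by Lemma 4 and (E2).

First take $\phi=\eta^{3/4}$, and put $V=\Lambda\phi|r_0|+R+\phi P$. We have $F_j\le C\phi$. For a large constant $\Lambda$ and small $\eta$, (12)–(14) give

$$\dot V\le-cV+O(\lambda),\qquad V(T)\le C\phi .$$

Hence, up to $O(\lambda)$, we have $|r_0|\le Ce^{-c(t-T)}$ and $R\le C\phi e^{-c(t-T)}$. By (14), also $P\le C\eta^3e^{-c(t-T)}+O(\lambda)$.

Next use the better bound $0\le F_j\le\eta+|r_j|+O(\lambda^2)$ in (13). Since $\phi^3\le\eta$,

$$\tfrac d{dt}|r_j|\le(|r_0|-c)|r_j|+C\eta e^{-c(t-T)}+O(\lambda).$$

With (15) and Grönwall's inequality, we obtain

$$\int_T^t|r_0|\le C,\qquad\int_T^tR\le C\eta,\qquad\int_T^tP\le C\eta^3,\qquad\phi_i\le C\eta. \tag{22}$$

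From now on take $\phi=C\eta$. Since $r_0(T)>0$, (12) gives $\int_T^tr_0^-\le C\eta^2$.

To control $\psi_j$, note that $\big|\sum_Ww_{i0}^2-f(e_0)\big|\le C\eta^2$ and $|F_j-f(e_j)|\le C\eta^3$. Combining (12) and (13) therefore yields

$$\big|\dot\psi_j-(r_0-m_j)\psi_j-\eta r_0(M-m_j)\big|\le C(\eta^3|r_0|+\eta^2R+P)+O(\lambda).$$

As $0\le M-m_j\le3$, this implies

$$\tfrac d{dt}\psi_j^-\le(|r_0|-c)\psi_j^-+C(\eta r_0^-+\eta^3|r_0|+\eta^2R+P)+O(\lambda).$$

The forcing term has integral at most $C\eta^3$, and $\psi_j^-(T)=0$. So $\int_T^t\psi_j^-\le C\eta^3$. Since $r_j^-\le\psi_j^-+\eta r_0^-$, all the bounds in (9) have now been improved.

For a tracked neuron, the derivatives of $w_{ij}$ and $\langle w_i,g_j\rangle$ are

$$a_i(\psi_j+\eta r_0)\qquad\text{and}\qquad a_i(\psi_j+\tfrac\eta2r_0),$$

up to errors $Ca_iP+O(\lambda)$. By (22), $a_i\le Ca_i(T)$. Each inner product therefore loses at most $C\eta^3a_i(T)$, which is less than the margin in Lemma 4. So all our provisional assumptions hold up to $T'$.

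At time $T'$ the loss is $o(1)$, and Lemma 1 applies. This gives:

**Lemma 5:**
Tracked neurons stay active on all $e_j$ and $g_j$ during $[T,T']$, and (22) holds there. After $T'$ the weights move by $o(1)$ and converge to zero loss. The final path norm is at most $CY$, and negative neurons contribute $o(1)$ to it.

### 9.6 The final directions remember the initialization

Let $k$ range over the $2p$ inputs $e_j$ and $g_j$. On $[T_-,T']$, a tracked neuron with activation times $\sigma_k$ follows (3) with

$$d=r_0e_0+\sum_k\mathbf 1_{t>\sigma_k}\,r(x_k)x_k+O(\lambda),\qquad\int_{T_-}^{T'}|d|\le C .$$

Compare it with a second tracked neuron, whose quantities carry a tilde. Put

$$\Delta_k=|\sigma_k-\tilde\sigma_k|,\qquad\sigma_k^+=\max(\sigma_k,\tilde\sigma_k),\qquad G(t)=\sup_{[t,T']}|u-\tilde u|.$$

Each jump of $d$ has size at most $C\eta$. Grönwall's inequality, applied backwards in time, gives

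$$G(t)\le CG(T')+C\eta\sum_{k:\ \sigma_k^+>t}\Delta_k+o(1).$$

At time $\sigma_k^+$, one of the two directions is orthogonal to $x_k$. By (21), the other has inner product at least $c\eta\Delta_k$ with $x_k$. So $\eta\Delta_k\le CG(\sigma_k^+)$. Induction over the $2p$ inputs, in decreasing order of $\sigma_k^+$, yields

$$G(T_-)+\eta\sum_k\Delta_k\le CG(T')+o(1). \tag{23}$$

The values $A_i$ of the two neurons differ by $o(A)$ before $T_-$. By (3) and (23), they differ by at most $CG(T')+o(1)$ on $[T_-,T]$. Equation (20) now gives

$$|q-\tilde q|\le C\eta^{-1}G(T')+o(1). \tag{24}$$

It remains to project to $E$. The component $\omega$ of $u$ orthogonal to $E$ is $o(1)$ at time $T_-$, and it satisfies

$$\dot\omega=\sum_j\mathbf 1_{\text{active on }g_j}\,r(g_j)\,e_j''-\langle d,u\rangle\omega+O(\lambda).$$

Both $P$ and its integral are at most $C\eta^3$. Hence $|\omega|\le C\eta^3$, and

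$$|\omega-\tilde\omega|\le C\eta^3\Big(G(T_-)+\sum_k\Delta_k\Big)+o(1)\le C\eta^2G(T')+o(1).$$

Write $u=\sqrt{1-|\omega|^2}\,\hat u+\omega$ with $\hat u\in\mathbb S$. Then $|u-\tilde u|\le|\hat u-\hat{\tilde u}|+2|\omega-\tilde\omega|$, and for small $\eta$ the last term can be absorbed. With (24) and Lemma 5, we obtain:

**Lemma 6:**
On $E$, each tracked neuron of $f_\lambda$ equals $\pi_i\,\rho(\langle\hat u_i,x\rangle)$ with $\hat u_i\in\mathbb S$ and $\pi_i\ge c/n$. Any two of them satisfy

$$|q_i-q_l|\le C\eta^{-1}|\hat u_i-\hat u_l|+o(1).$$

### 9.7 Approximation by few neurons

Constants may now depend on $\eta$. The lower bound uses duality with spherical harmonics, an idea that Bourgain et al. [1989] used for the Euclidean ball. We need one classical fact (see Bach [2017], Appendix D). The operator

$$\chi\mapsto\int_{\mathbb S}|\langle\,\cdot\,,x\rangle|\,\chi(x)\,dx$$

multiplies spherical harmonics of even degree $\ell$ by a number whose absolute value is comparable to $(1+\ell)^{-s}$, where $s=(p+3)/2$.

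Let $h$ have $m$ neurons. On $\mathbb S$, the even parts of $f_\lambda$ and $h$ have the form $\frac12\int|\langle u,x\rangle|\,d\nu(u)$, for signed measures $\nu_f$ and $\nu_h$. The measure $\nu_h$ has at most $m$ atoms. The measure $\nu_f$ is the sum of $\sum_{I(Q)}\pi_i\delta_{\hat u_i}$, a positive measure, and a measure of total variation $o(1)$. By the fact above, every smooth even $\chi$ satisfies

$$\Big|\int\chi\,d(\nu_f-\nu_h)\Big|\le C\,\|\chi\|_{H^s}\,\|f_\lambda-h\|_{L^2(\mathbb S)}. \tag{25}$$

Let $\mathcal H$ consist of the atoms of $\nu_h$ and their antipodes. Put $k=\lceil(2\cdot3^pm/\vartheta)^{1/p}\rceil$. For $m\le cn$ we have $k^p\le N$.

Let $\varrho=c'/k$, with $c'$ small. By Lemma 6, the tracked neurons with $\hat u_i$ in a given cap of radius $\varrho$ have their $q_i$ in at most $3^p$ cubes of the grid in (E3). The caps around $\mathcal H$ thus account for at most $2m\cdot3^p\le\vartheta k^p$ cubes. By (E3), more than $N/2$ tracked directions have distance at least $\varrho$ from $\mathcal H$.

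Take the indicator of the points at distance more than $\varrho/2$ from $\mathcal H$, and smooth it with a zonal bump of radius $\varrho/4$. The result $\chi$ is even and takes values in $[0,1]$. It vanishes on $\mathcal H$ and equals $1$ at distance at least $\varrho$ from $\mathcal H$. Its derivatives of order $l$ are at most $C_l\varrho^{-l}$, so interpolation gives $\|\chi\|_{H^s}\le C\varrho^{-s}$.

The left side of (25) is at least $\frac N2\cdot\frac cn-o(1)$, which is bounded below by a constant. Therefore

$$\|f_\lambda-h\|_{L^2(\mathbb S)}\ge c\varrho^s\ge c\,m^{-\frac12-\frac3{2p}} .$$

For the upper bound we use Theorem 1 of Siegel [2023], which completes work of Matoušek [1996]. It states that for every probability measure $\nu$ on $S^p$ there is a probability measure $\nu'$ on $m$ points with

$$\sup_{x\in S^p}\Big|\int|\langle u,x\rangle|\,d(\nu-\nu')(u)\Big|\le C(p)\,m^{-\frac12-\frac3{2p}} .$$

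Apply this to the positive and negative parts of $\nu_f$, whose masses are bounded by Lemma 5. The odd part of $f_\lambda$ is linear and takes two more neurons. For $m<4$, take $h=0$. This proves (4). ∎
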